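# Nearly volume-optimal cuts for multi-row mixed-integer programs with Gaussian rays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor per continuous variable, the largest volume that one cut can remove from an $m$-row mixed-integer program. The fractional point is arbitrary, and the rays are i.i.d. centered Gaussian vectors whose number tends to infinity. An explicit integer-free simplex attains the bound. The constant is absolute when the rows are independent and depends only on $m$ in general. For uniformly distributed ray directions, the largest advantage over split cuts is of order $m^{1/4}/\sqrt{\ln\ln m}$ per variable. For two rows and any covariance, a split or a type 2 triangle is optimal up to an absolute constant per variable, and the advantage of the triangle can be arbitrarily large.

## 1 Introduction

We study cutting planes for the mixed-integer program (MIP)

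$$x=f+\sum_{j=1}^k r^jy_j,\qquad x\in\mathbb Z^m,\ y_j\ge 0, \tag{1}$$

where $m\ge2$ and $f\in\mathbb R^m\setminus\mathbb Z^m$. A *cut* is a valid inequality $\sum_j a_jy_j\ge1$ with $a\ge0$. Let $L$ be a closed convex set whose interior contains $f$ but no integer point. Such an *integer-free* set gives the intersection cut (Balas [3], Andersen et al. [1])

$$\sum_{j=1}^k\psi_L(r^j)y_j\ge1,\qquad \psi_L(r)=\inf\{t>0: f+r/t\in L\}. \tag{2}$$

A split is a set $\nu_0\le\nu\cdot x\le\nu_0+1$ with $\nu,\nu_0$ integral. When $\nu$ is a coordinate vector, (2) is a Gomory cut.

He, Ahmed and Nemhauser [13] compared cuts by the volume they remove when the ray directions are uniformly random. For two rows, they found that a Gomory cut usually beats a type 1 triangle cut. Other average-case results also favor splits. Basu, Cornuéjols and Molinaro [8] showed that the split closure of a random instance is strong for an average objective. Del Pia, Wagner and Weismantel [10] showed that for random $f$ a flat type 2 triangle rarely adds much to the split closure. In the infinite group model, Basu, Conforti and Di Summa [7] proved that the Gomory mixed-integer cut removes the most volume.

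Worst-case results point the other way. Basu et al. [6] showed that the split closure can be arbitrarily weak, and they tested the corresponding type 2 triangles on degenerate tableaux [5]. Averkov, Basu and Paat [2] proved that approximating the integer hull of (1) uniformly in the data requires sets with more than $2^{m-1}$ facets. Dey and Molinaro [11, Section 1.2] asked for a better understanding of cuts that remove a large volume, and for efficient ways to find them.

We treat the extremal question behind the comparison in [13]. Given $f$ and many random rays, which of *all* cuts removes the most volume, and how far behind are the splits? For Gaussian rays, we answer it for every $m$ and every $f$, up to a constant factor in the $k$th root of the volume.

In the isotropic model, let $f_1\ge f_2\ge\cdots$ be the distances of the coordinates of $f$ to the integers. On a common scale, the best split has value of order $\sqrt{f_1}$, while the best cut has value of order

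$$\max_{1\le n\le m}\left(\frac{\min\big\{(f_1^2+\dots+f_n^2)^{1/2},\ (1+\ln n)^{-1/2}\big\}}{1+\ln(1+\ln n)}\right)^{1/2}.$$

The constants do not depend on $m$ or $f$. Theorem 1 gives the formula for a general covariance, with constants that depend only on the conditioning of the correlation matrix. It also shows that an explicit set with at most $m+1$ facets attains the bound. For two rows this set is a split or a type 2 triangle of the kind used in [5, 6]. Simplices in many rows were used computationally by Espinoza [12]. The new points here are the choice of rows and slopes, and the proof that no other cut does much better.

Section 2 describes the model and Section 3 proves the formula. Section 4 allows the cut to be chosen after the rays are drawn. For unrestricted cuts this is done as $k\to\infty$ with the other data fixed. Section 5 compares the optimum with splits. Because of the constant factors, our results do not identify the exact maximizer.

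## 2 Setup

**The input model:** The point $f$ is arbitrary. The rays $r^1,\dots,r^k$ are independent copies of $r\sim N(0,\Sigma)$, where $\Sigma$ is positive definite. Rescaling a ray changes the volumes removed by all cuts by the same factor. Thus $\Sigma=I_m$ is the ray model of [13] with $m$ rows.

Let $s_i=\Sigma_{ii}^{1/2}$ be the scale of row $i$. By integer translations, sign changes, a permutation of the rows and a common scaling of the rays, we assume

$$0\le f_i\le \tfrac12,\qquad 1=s_1\le s_2\le\dots\le s_m .$$

Let $\Omega=(\Sigma_{il}/(s_is_l))$ be the correlation matrix, and choose $\kappa\ge1$ so that its eigenvalues lie in $[1/\kappa,\kappa]$. For independent rows, $\kappa=1$.

Throughout, $c$ and $C$ denote positive constants that **depend only on $\kappa$** and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. The norm $\|\cdot\|$ is Euclidean and $\ln_+=\max\{\ln,0\}$. The vector $x_T$ is obtained from $x$ by setting the coordinates outside $T$ to zero.

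For an arbitrary $\Sigma$, we can first make $\kappa$ depend only on $m$. A unimodular change of the $x$ variables does not affect the cuts. Take as its rows an LLL-reduced basis of $\mathbb Z^m$ for the inner product $\Sigma$. Then $\det\Omega\ge2^{-m(m-1)/2}$ by [15, Proposition 1.6]. Since $\Omega$ has trace $m$, any $m-1$ of its eigenvalues have product at most $e$. Hence we may take $\kappa=e\,2^{m(m-1)/2}$.

**Definition 1.** *The **radius** of the cut $\sum_ja_jy_j\ge1$ is $R=(a_1\cdots a_k)^{-1/k}\in(0,\infty]$.*

The cut removes a region of volume $R^k/k!$ from the orthant $y\ge0$. Comparing radii is therefore the volume criterion of [13].

**Definition 2.** *The **value** of an integer-free set $L$ is $V(L)=\exp(-\mathrm E\ln\psi_L(r))$. We write $V^*$ for the supremum of $V(L)$ over all integer-free sets, and $V_S$ for the supremum over splits.*

The expectation is finite by Lemma 3 below. By the law of large numbers, the radius of (2) tends to $V(L)$. So if $V(L)>V(L')$, then the cut from $L$ removes more volume with probability tending to one.

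## 3 Volume Cut Off as a Function of $f$

Put $\varphi_i=f_i/s_i$. For a nonempty set $I$ of rows, let $\lambda(I)\ge\max_{i\in I}s_i$ be the solution of

$$\sum_{i\in I}\exp\left(1-\lambda^2/s_i^2\right)=1 .$$

Define

$$\ell(I)=1+\ln\lambda(I),\qquad \tau(I)=\frac{\min\{\|\varphi_I\|,\ 1/\lambda(I)\}}{\ell(I)},\qquad \tau=\max_I\tau(I).$$

Note that $0<\tau\le1$. When $\varphi_I\ne0$, let $L_I$ be the polyhedron

$$x_1\le1,\qquad x_i\le1+\lambda(I)\ell(I)\,x_1\quad(i\in I\setminus\{1\}),\qquad x_1+\frac1{\ell(I)}\sum_{i\in I}\frac{\varphi_i}{\|\varphi_I\|}\frac{x_i}{s_i}\ge0. \tag{3}$$

Its interior contains $f$. An integer point in the interior would have $x_1\le0$, and hence $x_i\le0$ for all $i\in I$. The last inequality could then not be strict. So $L_I$ is integer-free.

Rows with $f_i=0$ can be dropped from $I$ without decreasing $\tau(I)$. After this, $L_I$ is a simplex in the coordinates $I\cup\{1\}$, with the other coordinates free. For $I=\{1\}$ it is the split $0\le x_1\le1$.

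**Theorem 1.** *For all $m$, $f$ and $\Sigma$ normalized as in Section 2, the following hold with constants depending only on $\kappa$.*

*(a) $V(L_I)\ge c\sqrt{\tau(I)}$ whenever $\varphi_I\neq0$.*

*(b) $V(L)\le C\sqrt\tau$ for every integer-free set $L$.*

*In particular, $V^*\asymp\sqrt\tau$.*

A set $I$ with $\tau(I)\ge\tau/4$ is easy to find. If $I^*$ is optimal and $s=\max_{i\in I^*}s_i$, then $s\le\lambda(I^*)\le s\sqrt{1+\ln m}$. Hence one of the numbers $u=2^ls_i$, with $l$ an integer and $1\le2^l\le2\sqrt{1+\ln m}$, lies in $[\lambda(I^*),2\lambda(I^*)]$.

For each such $u$, apply the greedy $\frac12$-approximation to the knapsack problem with profits $\varphi_i^2$, weights $\exp(1-u^2/s_i^2)$ and capacity 1. For the right $u$, the result satisfies $\lambda(I)\le2\lambda(I^*)$ and $\|\varphi_I\|^2\ge\|\varphi_{I^*}\|^2/2$. Thus $\tau(I)\ge\tau/4$. The number of arithmetic operations and elementary function evaluations is polynomial in $m$.

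Both parts of the proof pair each ray with its negative. For a function $\psi$, write

$$\overline\psi(x)=\max\{\psi(x),\psi(-x)\},\qquad \underline\psi(x)=\min\{\psi(x),\psi(-x)\}.$$

Since the law of the rays is symmetric,

$$2\,\mathrm E\ln\psi=\mathrm E\ln\overline\psi+\mathrm E\ln\underline\psi. \tag{4}$$

### 3.1 The simplex cut

For $L_I$, the larger coefficient in each pair is at most of order $1/\tau(I)$. The smaller one is at most of order 1, except on a thin wedge of directions.

*Proof of Theorem 1(a).* Write $\lambda=\lambda(I)$, $\ell=\ell(I)$ and $\psi=\psi_{L_I}$. Let

$$M=\max_{i\in I\setminus\{1\}}|r_i|,\qquad Y=\sum_{i\in I\setminus\{1\}}\frac{\varphi_i}{\|\varphi_I\|}\frac{r_i}{s_i},\qquad Z=\frac M\lambda+|Y|,\qquad W=|r_1|+Z,$$

where an empty maximum is 0. Since $\lambda\ge s_i$ for $i\in I$, for $t\ge\sqrt2$ we have

$$\Pr[M>t\lambda]\le\sum_{i\in I}e^{-t^2\lambda^2/(2s_i^2)}\le e^{1-t^2/2}\sum_{i\in I}e^{-\lambda^2/s_i^2}=e^{-t^2/2}.$$

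Also $\mathrm{Var}\,Y\le\kappa$. Hence $\mathrm EZ\le C$ and $\mathrm EW\le C$. Given $r_2,\dots,r_m$, the variable $r_1$ is normal with variance at least $1/\kappa$. Since $Z$ is determined by $r_2,\dots,r_m$,

$$\Pr[\,|r_1|<Z/\ell\,]\le C/\ell .$$

Let $a(x)$ be the linear form in the last inequality of (3). Then $a(r)=\alpha r_1+Y/\ell$ with $1\le\alpha\le2$, and $a(f)\ge\|\varphi_I\|/\ell\ge\tau(I)$. The other inequalities of (3) have slack at least $\frac12$ at $f$. Therefore

$$\psi(r)\le\max\{0,\ 2r_1,\ 2(M-\lambda\ell r_1),\ -a(r)/\tau(I)\}.$$

Since $1\le\lambda\ell\le1/\tau(I)$, this gives $\overline\psi(r)\le2W/\tau(I)$. To bound $\underline\psi(r)$, we may replace $r$ by $-r$. There are two cases.

(1) $|r_1|\ge Z/\ell$. Choose the sign so that $r_1\ge0$. Then $M\le\lambda\ell r_1$ and $a(r)\ge0$, so $\underline\psi(r)\le2W$.

(2) $|r_1|<Z/\ell$. Choose the sign so that $a(r)\ge0$. Since $M+\lambda\ell|r_1|\le2\lambda Z$, we get $\underline\psi(r)\le4\lambda W$.

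By (4) and Jensen's inequality,

$$2\,\mathrm E\ln\psi\le\ln\frac1{\tau(I)}+\ln8+2\ln\mathrm EW+\frac{C\ln\lambda}{\ell}\le\ln\frac1{\tau(I)}+C.\qquad\square$$

### 3.2 An upper bound for all integer-free sets

In this subsection we divide the $i$th coordinate by $s_i$. Then $\mathbb Z^m$ becomes $\Gamma=\prod_i s_i^{-1}\mathbb Z$, the point $f$ becomes $\varphi$, and $r$ becomes $g\sim N(0,\Omega)$. A *gauge* is a finite nonnegative sublinear function. The function $\psi_L$ becomes a gauge $\psi$ with

$$\psi(z-\varphi)\ge1\qquad\text{for all }z\in\Gamma. \tag{5}$$

Let $\gamma\sim N(0,I_m)$. We need three technical lemmas. The first two use standard Gaussian comparison arguments, and Lemma 1(b) is a weak form of an inequality of Latała [14]. Lemma 3 is a weak form of the lattice covering theorems of Banaszczyk and Szarek [4] and Szusterman [17]. Proofs of all three are in the appendices.

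**Lemma 1.** *(a) Let $p$ be a gauge. Then $\mathrm Ep(\gamma_T)\le\mathrm Ep(\gamma)\le\sqrt\kappa\,\mathrm Ep(g)$. If $x$ is supported on $T$, then $p(x)\le3\|x\|\,\mathrm Ep(\gamma_T)$.*

*(b) Let $N$ be a seminorm and $\zeta$ a centered Gaussian vector with $\mathrm EN(\zeta)>0$. Then $\Pr[N(\zeta)\le\delta\,\mathrm EN(\zeta)]\le2\sqrt\delta$ for all $\delta>0$.*

**Lemma 2.** *Let $v$ be supported on $T$ and let $\sigma>0$. Suppose that each $i\in T$ satisfies*

$$\sigma s_i\ge1\qquad\text{or}\qquad s_i|v_i|\le\exp\left(-1/(\sigma s_i)^2\right).$$

*Then there is a random $z\in\Gamma$ with $\mathrm Ep(z-v)\le C\sigma\,\mathrm Ep(\gamma_T)$ for every gauge $p$.*

**Lemma 3.** *If a gauge $\psi$ satisfies (5), then $\Pr[\psi(g)\le\delta]\le C\sqrt\delta$ for all $\delta>0$.*

Put

$$\Lambda=\mathrm E\psi(g),\qquad A=\mathrm E\ln_+\underline\psi(g),\qquad \varepsilon(w)=\Pr[\underline\psi(g)>w],\qquad \mu(T)=\mathrm E\psi(\gamma_T).$$

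The function $\overline\psi$ is a seminorm with mean at least $\Lambda$. Integrating the bounds of Lemmas 1(b) and 3 gives

$$\mathrm E\ln_+\big(\Lambda/\overline\psi(g)\big)\le C,\qquad \mathrm E\ln_+\big(1/\underline\psi(g)\big)\le C. \tag{6}$$

By (4),

$$2\,\mathrm E\ln\psi(g)\ge\ln\Lambda+A-C\ge\ln\big(\Lambda(1+A)\big)-C .$$

So Theorem 1(b) follows once we show

$$\Lambda(1+A)\ge c/\tau. \tag{7}$$

By (6) we always have $V(L)\le C$. We may therefore assume that $\tau$ is smaller than any prescribed constant. Define the large number $U$ by

$$2\tau\,U(1+\ln U)=1 .$$

Call a set $I$ *$u$-admissible* if $\sum_{i\in I}\exp(1-u^2/s_i^2)\le1$. For nonempty $I$ this means $\lambda(I)\le u$. If also $u\le U$, then $\tau\ell(I)<1/\lambda(I)$, and so $\tau(I)\le\tau$ forces $\|\varphi_I\|\le\tau\ell(I)$. Thus

$$\|\varphi_I\|\le\tau(1+\ln u)\qquad\text{for every $u$-admissible $I$ with }1\le u\le U. \tag{8}$$

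**Lemma 4.** *For each set $T$ there is a random $z\in\Gamma$ with $\mathrm Ep(z-\varphi_T)\le(C/U)\,\mathrm Ep(\gamma_T)$ for every gauge $p$.*

*Proof.* Put $\beta_i=U^2/s_i^2$ and $J=\{i:\beta_i>4,\ f_i>e^{-\beta_i/4}\}$. For $i\in J$ we have $e^{1-\beta_i}<\frac12$ and

$$e^{1-\beta_i}\le e^{1-\beta_i/2}f_i^2\le\beta_if_i^2=U^2\varphi_i^2 .$$

If $J$ were not $U$-admissible, it would have a subset $I$ with $\frac12<\sum_{i\in I}e^{1-\beta_i}\le1$. Then $U^2\|\varphi_I\|^2>\frac12$, whereas (8) gives $\|\varphi_I\|\le1/(2U)$. So $J$ is $U$-admissible and $\|\varphi_J\|\le1/(2U)$.

Lemma 2 applies to $v=\varphi_{T\setminus J}$ with $\sigma=2/U$ and yields $z$. Finally,

$$p(z-\varphi_T)\le p(z-v)+p(-\varphi_{T\cap J}),$$

and Lemma 1(a) bounds the last term. □

The next lemma is the main step. Suppose that one coefficient in almost every pair is small. Then $\psi$ is small on almost all of a half-space. Condition (5) forces the normal of this half-space to be concentrated on an admissible set of rows, and the other rows then contribute little to $\psi$.

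**Lemma 5.** *There are a constant $u_0\ge2$, depending only on $\kappa$, and $u$-admissible sets $H(u)$, increasing with $u$, with the following property. If $u_0\le u\le U$, $w=u^{1/4}$, and $T$ is the complement of $H(u)$, then*

$$\mu(T)\le C\big(w+\Lambda\,\varepsilon(w)+\Lambda/w\big).$$

*Proof.* Let $b$ be the maximum of $\psi$ on the ellipsoid $x^\top\Omega^{-1}x=1$, attained at $-d$. Put $\theta=\Omega^{-1}d$. A subgradient of $\psi$ at $-d$ is a linear form that is at most $b$ on the ellipsoid and equals $b$ at $-d$. It must therefore be $-b\theta$, so

$$\psi(-x)\ge b\,\theta\cdot x\qquad\text{for all }x.$$

The variable $\theta\cdot g$ is standard normal and independent of $g'=g-(\theta\cdot g)d$. It follows that $b\le3\Lambda$ and $\|\theta\|^2\le\kappa$. Define

$$H(u)=\{i:\ \theta_i^2\ge\kappa\exp(1-u^2/s_i^2)\}.$$

These sets increase with $u$ and are $u$-admissible. Fix $u$, and write $\varepsilon=\varepsilon(w)$ and $\varepsilon'=\varepsilon+w/b$.

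*Step 1: the case $\varepsilon'>1/100$.* By Lemma 1(a), $\mu(T)\le C\Lambda$. This suffices if $\varepsilon\ge1/200$. Otherwise $b\le200w$, and $\Pr[\psi(g)\le w]\ge(1-\varepsilon)/2\ge\frac14$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\psi(g)\le b^2$. By Chebyshev's inequality, $\Lambda\le w+2b\le Cw$, which again suffices. From now on assume $\varepsilon'\le1/100$.

*Step 2: a pointwise bound on $\psi$.* If $\theta\cdot g>w/b$, then $\psi(-g)>w$. Hence

$$\Pr[\theta\cdot g>0,\ \psi(g)>w]\le\varepsilon'.$$

Call a number $h$ *good* if $\Pr[\psi(hd+g')\le w]\ge\frac34$. The standard normal density exceeds $1/20$ on $[0,2]$. So the numbers in $[0,2]$ that are not good have Lebesgue measure at most $80\varepsilon'$. Choose good numbers $h\in[0,100\varepsilon']$ and $h'\in[1,2]$.

Since $g'$ is symmetric, some $y$ satisfies $\psi(h'd\pm y)\le w$ for both signs. By convexity, $\psi(d)\le w$. Similarly, the closed symmetric convex set

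$$K=\{y:\ \theta\cdot y=0,\ \psi(hd+y)\le w,\ \psi(hd-y)\le w\}$$

contains $g'$ with probability at least $\frac12$. It is therefore the unit ball of a seminorm $N_0$ on the hyperplane $\theta\cdot y=0$. By Lemma 1(b), $\mathrm EN_0(g')\le16$. By homogeneity and continuity,

$$\psi\big(y+hN_0(y)d\big)\le wN_0(y)\qquad\text{whenever }\theta\cdot y=0 .$$

For $x\in\mathbb R^m$, put $y=x-(\theta\cdot x)d$ and $N(x)=N_0(y)+|\theta\cdot x|$. Then $N$ is a seminorm with $\mathrm EN(g)\le17$. Decompose

$$x=\big(y+hN_0(y)d\big)+\big(\theta\cdot x-hN_0(y)\big)d .$$

Since $\psi(d)\le w$ and $\psi(-d)=b$, sublinearity gives

$$\psi(x)\le wN(x)+b\max\{0,\ hN(x)-\theta\cdot x\}. \tag{9}$$

*Step 3: $\rho:=\|\theta_T\|$ is at most $C(h+1/w)$.* By Lemma 1(a), $N(x)\le C_1\|x\|$ with $C_1=51\sqrt\kappa$. Put $t=1/(4C_1w)$. If $\rho<t$ we are done, so assume $\rho\ge t$. The vector $v=t\theta_T/\rho$ satisfies

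$$N(v)\le\frac1{4w},\qquad \theta\cdot v=t\rho,\qquad |v_i|\le|\theta_i|\ \text{ for all } i.$$

Lemma 2 applies to $v$ with $\sigma=u^{-1/2}=w^{-2}$. Indeed, if $i\in T$ and $s_i<\sqrt u$, then

$$s_i|v_i|\le\sqrt{e\kappa u}\,\exp\left(-\frac{u^2}{2s_i^2}\right)\le\exp\left(-\frac u{s_i^2}\right),$$

provided $u_0$ is so large that $\sqrt{e\kappa u}\le e^{u/2-1}$ for all $u\ge u_0$.

The gauge $p(x)=N(x)+|\theta\cdot x|/\rho$ has $\mathrm Ep(\gamma_T)\le C$. So Lemma 2 gives a point $z^1\in\Gamma$ with

$$N(z^1-v)\le Cw^{-2},\qquad|\theta\cdot(z^1-v)|\le C\rho w^{-2}.$$

Lemma 4, applied to the set of all rows, gives a point $z^0\in\Gamma$ with

$$|\theta\cdot(z^0-\varphi)|\le N(z^0-\varphi)\le C/U\le Cw^{-4}.$$

Put $x=z^0+z^1-\varphi$. If $u_0$ is large enough then, using $\rho\ge t$,

$$N(x)\le\frac1{4w}+Cw^{-2}\le\frac1{2w},\qquad \theta\cdot x\ge t\rho-C\rho w^{-2}-Cw^{-4}\ge\frac{t\rho}2 .$$

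By (5), $\psi(x)\ge1$. The first term on the right of (9) is at most $\frac12$, so the second is positive. Thus

$$\frac{t\rho}2\le\theta\cdot x<hN(x)\le\frac h{2w},$$

and $\rho\le4C_1h$.

*Step 4.* Take $x=\gamma_T$ in (9) and average. Together with Step 3, this gives

$$\mu(T)\le C(w+bh+b\rho)\le C(w+bh+b/w).$$

Since $bh\le100(b\varepsilon+w)$ and $b\le3\Lambda$, the lemma follows. □

*Proof of Theorem 1(b).* We prove (7), and may assume $U\ge u_0$. Let $u_j=u_0^{2^j}$ and $w_j=u_j^{1/4}$, and choose $n$ with $u_n\le U<u_{n+1}$. Let $H_j=H(u_j)$, with complement $T_j$. Take $z$ from Lemma 4 for $T=T_n$, and write

$$z-\varphi=-\varphi_{H_0}-\sum_{j=1}^n\varphi_{H_j\setminus H_{j-1}}+(z-\varphi_{T_n}).$$

The vector $\varphi_{H_j\setminus H_{j-1}}$ is supported on $T_{j-1}$. By (8), $\|\varphi_{H_j}\|\le C\tau2^j$. Also $1/U=2\tau(1+\ln U)\le C\tau2^n$. Hence (5) and Lemmas 1(a), 4 and 5 give

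$$
\begin{aligned}
1\le\mathrm E\psi(z-\varphi)&\le C\tau\Big(\Lambda+\sum_{j=0}^n2^j\mu(T_j)\Big)\\
&\le C\tau\sum_{j=0}^n2^jw_j+C\tau\Lambda\Big(1+\sum_{j=0}^n\frac{2^j}{w_j}+\sum_{j=0}^n2^j\varepsilon(w_j)\Big).
\end{aligned}
$$

The first term is at most $C\tau U^{1/4}\ln U\le CU^{-3/4}$, which is below $\frac12$ when $\tau$ is small. The sum $\sum_j2^j/w_j$ is bounded. Finally, the intervals $(\frac12\ln w_j,\ln w_j]$ are disjoint and $\varepsilon$ is nonincreasing, so

$$A=\int_0^\infty\varepsilon(e^t)\,dt\ge\frac{\ln u_0}8\sum_{j=0}^n2^j\varepsilon(w_j).$$

Therefore $\frac12\le C\tau\Lambda(1+A)$. □

## 4 Cuts Chosen after the Rays Are Drawn

Theorem 1 concerns sets $L$ that are fixed in advance. We now show that, with enough rays, fitting the cut to the rays gains at most another constant. We return to the original coordinates.

**Theorem 2.** *Fix $\kappa$, and let $I$ satisfy $\tau(I)\ge\tau/4$. In each setting below, with probability tending to one, the cut from $L_I$ has radius at least $c\sqrt\tau$ and every cut in the stated class has radius at most $C\sqrt\tau$.*

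*(a) The data $m,f,\Sigma$ are fixed and $k\to\infty$. The class consists of all cuts for (1).*

*(b) The data $m,f,\Sigma$ and an integer $q\ge2$ may vary with $k$, subject to*

$$\frac{k}{mq\ln q\,\ln^2(m/\tau)}\to\infty .$$

*The class consists of the cuts from integer-free polyhedra with at most $q$ facets.*

*Proof.* The bound $\psi_{L_I}\le2W/\tau(I)$ and Lemma 3 give $\mathrm{Var}\ln\psi_{L_I}(r)\le C\ln^2(e/\tau)$. The claim about $L_I$ follows from Theorem 1(a) and Chebyshev's inequality.

In (a), the rays positively span $\mathbb R^m$ with probability tending to one. Given a cut with coefficients $a$, the function

$$\psi(x)=\min\Big\{a\cdot y:\ \sum_jr^jy_j=x,\ y\ge0\Big\}$$

is then a gauge. It is at least 1 on $\mathbb Z^m-f$, and $\psi(r^j)\le a_j$. So in both settings it suffices to show, uniformly over the relevant functions $\psi=\psi_L$, that

$$\frac1k\sum_j\ln\psi(r^j)\ge\frac12\ln\frac1\tau-C. \tag{10}$$

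By the flatness theorem (see [2, Section 3.1]), $L$ has width at most $F=m^{5/2}$ in some direction $\nu\in\mathbb Z^m\setminus\{0\}$. Hence $\psi(x)\ge|\nu\cdot x|/F$ for all $x$. The variable $\nu\cdot r$ is normal with variance at least $\|\nu\|^2/\kappa$. Thus $\mathrm E|\nu\cdot r|^{-1/2}\le(C_0/\|\nu\|)^{1/2}$ for a constant $C_0\ge1$. Put $D=4C_0F/\tau$, and note that $m\ln D=o(k)$.

(1) $\|\nu\|>D$. If $2^lD<\|\nu\|\le2^{l+1}D$, then Markov's inequality gives

$$\Pr\Big[\prod_j|\nu\cdot r^j|\le(F/\tau)^k\Big]\le2^{-(l+2)k/2}.$$

There are at most $(6\cdot2^lD)^m$ such vectors, and the resulting sum over $l\ge0$ tends to zero. Outside these events, the left side of (10) is at least $\ln(1/\tau)$.

(2) $\|\nu\|\le D$. Since $\mathrm E\exp(\frac12\ln_+(1/|\nu\cdot r|))\le1+\sqrt{C_0}$, we have

$$\frac1k\sum_j\ln_+\frac1{|\nu\cdot r^j|}\le C$$

except with probability $e^{-k}$. With probability tending to one, this holds for all of the at most $(3D)^m$ vectors $\nu$. Let $\tilde\psi$ be $\psi$ clipped to the interval $[1/F,1/\tau]$. Then

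$$\ln\psi(x)\ge\ln\tilde\psi(x)-\ln_+(1/|\nu\cdot x|),$$

so it remains to prove (10) for $\tilde\psi$.

Let $\eta$ be the largest difference between the empirical and the true probability of a set $\{\psi\le w\}$, over all relevant $\psi$ and $w>0$. The empirical mean of $\ln\tilde\psi$ is within $\eta\ln(F/\tau)$ of its expectation.

In (a), $\eta\to0$ because empirical measures of an absolutely continuous law converge uniformly on convex sets [16]. In (b), intersections of $q$ half-spaces have VC dimension $O(mq\ln q)$ [9], so $\mathrm E\eta=O(\sqrt{mq\ln q/k})$ [18, Theorem 8.3.23]. In both cases $\eta\ln(F/\tau)\to0$ in probability.

Finally, $\tilde\psi\ge\min\{\psi,1/\tau\}$. If $\Lambda\le1/\tau$, then

$$\mathrm E\ln\tilde\psi\ge\mathrm E\ln\psi-\mathrm E\ln_+(\tau\psi)\ge\mathrm E\ln\psi-1,$$

and Theorem 1(b) applies. If $\Lambda>1/\tau$, then (4), applied to $\min\{\psi,1/\tau\}$, and (6) give $2\,\mathrm E\ln\tilde\psi\ge\ln(1/\tau)-C$. □

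## 5 Comparison with Split Cuts

Let $c_0=\exp(-\mathrm E\ln|\gamma_1|)=1.887\ldots$, where $\gamma_1$ is standard normal.

**Lemma 6.** *We have $V_S^2\asymp\max_if_i/s_i^2$. If the rows are independent, then $V_S^2=c_0^2\max_if_i(1-f_i)/s_i^2$.*

*Proof.* Let $Q(t)=\delta(1-\delta)$, where $\delta$ is the distance from $t$ to $\mathbb Z$. For the split $S$ with normal $\nu$,

$$\psi_S(r)\psi_S(-r)=(\nu\cdot r)^2/Q(\nu\cdot f).$$

Hence $V(S)^2=c_0^2\,Q(\nu\cdot f)/\nu^\top\Sigma\nu$. The function $Q$ is subadditive, because it is an increasing concave function of $\delta$ that vanishes at 0. Therefore

$$Q(\nu\cdot f)\le\sum_i\nu_i^2Q(f_i)\le\max_i\frac{Q(f_i)}{s_i^2}\sum_i\nu_i^2s_i^2\le\kappa\,\nu^\top\Sigma\nu\,\max_i\frac{Q(f_i)}{s_i^2}.$$

The coordinate splits give the lower bound. □

Since $\tau\le1$, we obtain $V^*/V_S\le C/\sqrt{f_1}$. So a cut can be far better than all splits only when the row of smallest scale is nearly integral. If $f$ is uniformly random, the ratio exceeds $t$ with probability at most $C/t^2$. We now look at what can be gained in the remaining cases.

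### 5.1 Uniform ray directions

**Corollary 1.** *Let $\Sigma=I_m$ and $f_1\ge\dots\ge f_m$. Put $\ell_n=1+\frac12\ln(1+\ln n)$. Then, with absolute constants,*

$$(V^*)^2\asymp\max_{n\le m}\frac{\min\{(f_1^2+\dots+f_n^2)^{1/2},\ (1+\ln n)^{-1/2}\}}{\ell_n},\qquad \sup_f\frac{V^*}{V_S}\asymp\frac{m^{1/4}}{\sqrt{\ell_m}} .$$

*Proof.* Here $\lambda(I)=\sqrt{1+\ln|I|}$, so the best set of size $n$ is $\{1,\dots,n\}$. This gives the first formula. Since $\sqrt n/\ell_n$ increases with $n$, we have $\tau/f_1\le\sqrt m/\ell_m$. Equality holds when all $f_i$ are equal and small. Now apply Lemma 6. □

The preference for Gomory cuts over type 1 triangles in [13] can already reverse with a moderate number of rows. Let

$$T_m=\Big\{x:\ x_i\le1\text{ for all }i,\ \sum_ix_i\ge0\Big\}.$$

This set is integer-free, and $T_2$ is a type 1 triangle.

**Theorem 3.** *Let $\Sigma=I_m$ with $m\ge27$, and let $f=(\delta,\dots,\delta)$. Then $V(T_m)>V_S$ for all sufficiently small $\delta>0$.*

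*Proof.* Let $M=\max_ir_i$ and $\bar r=\frac1m\sum_ir_i$. If $\bar r>0$, then $\psi_{T_m}(r)=M/(1-\delta)$. If $\bar r<0$, then $\delta\psi_{T_m}(r)$ decreases to $|\bar r|$ as $\delta\downarrow0$. Since $M-\bar r$ is independent of $\bar r$,

$$\mathrm E[M\mid\bar r>0]=\mathrm EM+\mathrm E|\bar r|\le\sqrt{2\ln m}+\sqrt{2/(\pi m)}.$$

Monotone convergence, Jensen's inequality and Lemma 6 give

$$\lim_{\delta\downarrow0}\frac{V(T_m)^2}{V_S^2}\ge\frac{\sqrt m}{c_0\big(\sqrt{2\ln m}+\sqrt{2/(\pi m)}\big)} .$$

The right side increases for $m\ge3$ and exceeds $1.01$ at $m=27$. □

### 5.2 Two rows with an arbitrary covariance

**Corollary 2.** *Let $m=2$, with $\Sigma$ arbitrary. Reduce and normalize the instance as in Section 2, and put $s=s_2$ and $B=s(1+\ln s)$. Then, with absolute constants,*

$$(V^*)^2\asymp f_1+\frac{f_2}{s(1+\ln s)},\qquad V_S^2\asymp f_1+\frac{f_2}{s^2}.$$

*The value $V^*$ is attained up to an absolute constant by the split $0\le x_1\le1$ or by the type 2 triangle*

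$$\{x:\ x_1\le1,\ -Bx_1\le x_2\le1+Bx_1\}.$$

*Proof.* After the reduction, $\kappa$ is an absolute constant. We have $\tau(\{1\})=f_1$ and $\tau(\{2\})=f_2/B$. Since $\lambda(\{1,2\})\ge s$, the number $\tau(\{1,2\})$ is at most their sum. The two sets in the statement are $L_{\{1\}}$ and $L_{\{2\}}$. Now apply Theorem 1 and Lemma 6. □

Thus, in this model, a two-row cut is far better than every split exactly when $s$ is large and $f_1$ is much smaller than $f_2/(s\ln s)$. The advantage reaches order $\sqrt{s/(1+\ln s)}$ at $f_1=0$, which is the degenerate case tested in [5]. Quadrilaterals and the other triangles never improve on the two sets of Corollary 2 by more than a constant factor per variable.

## Appendices

### A Proof of Lemma 1

*Proof.* (a) By Jensen's inequality, adding an independent centered vector cannot decrease the mean of a convex function. The vector $\gamma$ is obtained from $\gamma_T$ in this way. In law, $\sqrt\kappa\,g$ is obtained from $\gamma$ in this way, since $\kappa\Omega-I_m$ is positive semidefinite.

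For the second claim we may assume $\|x\|=1$. Conditioning on $\gamma\cdot x$ gives

$$\mathrm Ep(\gamma_T)\ge\mathrm Ep\big((\gamma\cdot x)x\big)\ge p(x)/\sqrt{2\pi}.$$

(b) After composing $N$ with a linear map, we may assume that $\zeta$ is standard normal. We may also assume $\delta\le\frac14$. Let $b$ be the Lipschitz constant of $N$, and put $\rho=\mathrm EN(\zeta)/b$.

There is a vector $a$ with $\|a\|=b$ and $|a\cdot x|\le N(x)$ for all $x$. So the probability in question is at most $\delta\rho$. Since $\mathrm{Var}\,N(\zeta)\le b^2$, Chebyshev's inequality shows that it is also at most $4/\rho^2$. Use the first bound if $\rho\le2/\sqrt\delta$, and the second otherwise. □

### B Proof of Lemma 2

*Proof.* Let $\delta_i\le\frac12$ be the distance from $s_iv_i$ to $\mathbb Z$. If $\delta_i=0$, put $z_i=v_i$ and $\sigma_i=0$. This covers every $i\notin T$.

Otherwise, choose $t_i\ge0$ with $\Pr[\gamma_i>t_i]=\delta_i$, and a sign $\chi_i$ with $s_iv_i-\chi_i\delta_i\in\mathbb Z$. Let $X_i$ be the indicator of the event $\chi_i\gamma_i>t_i$, and put

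$$z_i=v_i+\chi_i(X_i-\delta_i)/s_i .$$

Then $z\in\Gamma$. With $m_i=\mathrm E[\gamma_i\mid\gamma_i>t_i]$, we have

$$z_i-v_i=\sigma_i\,\mathrm E[\gamma_i\mid X_i],\qquad \sigma_i=\frac{1-\delta_i}{s_im_i}.$$

Now $m_i\ge\max\{t_i,\sqrt{2/\pi}\}$, and $\delta_i$ is at least the normal density at $t_i+1$. Hence $\ln(1/\delta_i)\le Cm_i^2$, and

$$\sigma_i\le\frac{C}{s_i\sqrt{\ln(1/\delta_i)}} .$$

Either hypothesis of the lemma gives $\sigma_i\le C\sigma$. Two applications of Jensen's inequality yield

$$\mathrm Ep(z-v)\le\mathrm Ep(\sigma_1\gamma_1,\dots,\sigma_m\gamma_m)\le C\sigma\,\mathrm Ep(\gamma_T).\qquad\square$$

### C Proof of Lemma 3

*Proof.* Let $P=\Pr[\psi(g)\le\delta]$, and assume $P>0$. If $\tilde g$ is an independent copy of $g$, then $(\tilde g+g)/\sqrt2$ and $(\tilde g-g)/\sqrt2$ are independent copies of $g$. So for some value $x$ of $\tilde g$, the closed symmetric convex set

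$$K=\{y:\ \psi(x+y)\le\sqrt2\,\delta,\ \psi(x-y)\le\sqrt2\,\delta\}$$

contains $g$ with probability at least $P^2$. It is the unit ball of a seminorm $N$, and Lemma 1(b) gives $\mathrm EN(g)\le4/P^4$.

To obtain the stated exponent, we use the linear form of Lemma 1(b), due to Latała [14]: for every seminorm $N$ and log-concave vector $\zeta$ with $\mathrm EN(\zeta)>0$,

$$\Pr[N(\zeta)\le t\,\mathrm EN(\zeta)]\le C't\qquad\text{for all }t>0,$$

where $C'$ is absolute. It improves the bound to $\mathrm EN(g)\le C'/P^2$.

Since every $s_i\ge1$, Lemma 2 applies with $\sigma=1$ to $v=\varphi+x/(2\delta)$. Together with Lemma 1(a), it gives $z\in\Gamma$ with $N(z-v)\le C/P^2$.

If $N(z-v)\le1/(2\delta)$, then $2\delta(z-v)\in K$, and

$$\psi(z-\varphi)=\frac{\psi\big(x+2\delta(z-v)\big)}{2\delta}\le\frac1{\sqrt2},$$

contradicting (5). Hence $1/(2\delta)<C/P^2$, that is, $P\le C\sqrt\delta$. □
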